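\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\FWER}{\textnormal{FWER}}
\newcommand{\mFDR}{\textnormal{mFDR}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{A short proof of online error control\\ with super-uniformity reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test with a conservative null $p$-value uses only part of its nominal level. D\"ohler, Meah and Roquain showed that an online multiple testing procedure can pass the unused part on to later tests and still control the family-wise error rate (FWER) or the marginal false discovery rate (mFDR). Their proof goes through a second recursive representation of the rewarded critical values. We show that this representation is not needed. Summing the definition of the critical values shows that the rewards paid out never exceed the rewards collected, and this is, term by term, the required comparison with the base procedure. The result is one proof of a few lines, with no auxiliary lemma, for both criteria and in the original generality. The argument also allows data-driven bandwidths, and it gives FDR control under independence when a monotone base procedure is run on its own rejections.
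\end{abstract}

\section{Introduction}

\subsection{Background}

In online multiple testing, null hypotheses arrive one after another, and each must be accepted or rejected before the next is seen. Errors are kept under control by drawing the test levels from a budget. When a test is discrete, its probability of a false rejection may lie far below its nominal level, so that the budget is charged for a risk that was never taken. The \emph{super-uniformity reward} (SUR) of \citet{DMR} returns the difference to later tests. This paper is about the proof that doing so is valid.

\subsection{Existing literature on spending and recycling test levels}

Budget-based online testing goes back to the $\alpha$-investing rules of \citet{FS}. Later, \citet{JM} and \citet{RYWJ} developed the LORD procedures. Adaptive rules, which pay only for the tests whose $p$-value exceeds a threshold $\lambda$, were then proposed by \citet{RZWJ} for the (m)FDR, under the name SAFFRON, and by \citet{TR} for the FWER.

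A second line of work passes levels from one test to others, with weights summing to at most one. This is the idea behind the fallback procedure \citep{Wiens}, graphical procedures \citep{Bretz}, their online version \citep{TR}, and the ADDIS-Graph \citep{FBB}. More recently, \citet{KGX} proposed to refund the amount by which an $e$-value overshoots its threshold.

In \citet{DMR}, hereafter DMR, the recycled amount is the gap between the nominal and the attained level. Their main result says that any base procedure obeying the usual budget condition remains valid once rewarded. It is stated as Theorem~3.3 for the FWER and Theorem~4.3 for the mFDR (we refer throughout to the arXiv version). We know of no proof of it other than theirs.

\subsection{Contributions of the paper}

\begin{itemize}
\item We give a single short proof of Theorems~3.3 and~4.3 of DMR. The statement is Theorem~\ref{th:main}, and the complete proof is Section~\ref{sec:proofmain}.
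\item We deduce their four results on specific procedures (Theorems~3.1, 3.2, 4.1 and~4.2) from one bound, see Corollary~\ref{cor:four}.
\item We note two by-products in Section~\ref{sec:byproducts}, on data-driven bandwidths and on the non-marginal FDR. Both topics are listed as open in Section~7.3 of DMR.
\end{itemize}

\subsection{Relation to the original proof}

The proof of DMR has a deterministic part, which shows that the rewarded procedure stays within its budget, and a probabilistic part, which turns a budget into an error bound. The probabilistic part (their Lemma~A.1) is a conditioning step that goes back to \citet{RZWJ} and \citet{TR}. We keep this step, as well as DMR's induction showing that rewards are nonnegative, and we prove both again below.

The simplification concerns the deterministic part. DMR use the partial sums $a_k$ of the SUR spending sequence to build a second recursion,
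\begin{equation}\label{eq:old}
\tilde\alpha_T=\alpha^0_T+\sum_{t<T}C_t\alpha^0_t-\sum_{t<T}C_t\big[(1-a_{T-t})\tilde\alpha_t+a_{T-t}F_t(\tilde\alpha_t)\big],
\end{equation}
in the notation of Section~\ref{sec:prelim}. Their key Lemma~A.2 identifies its solution with the rewarded critical values by computing successive differences. The convex combinations in \eqref{eq:old} are then bounded from below. This keeps track, for every pair $t<T$, of how much of the reward collected at time $t$ is still unpaid at time $T$.

We use only the fact that no reward is paid more than once, which is also the principle behind the recycling procedures cited above. The new observation is that, if the two kinds of reward in the SUR rule are counted together, this fact is already the budget inequality. Table~\ref{tab:overview} compares the two proofs.

\begin{table}[h!]
\centering
\begin{tabular}{p{3.5cm}p{5.6cm}p{4.7cm}}
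\toprule
Step & DMR & This paper\\
\midrule
Budget of the rewarded procedure & Second recursion, identification by differencing (Lemma~A.2), bound on convex combinations & Sum the definition, see \eqref{eq:sum}\\
\addlinespace
From budget to error & Conditioning (Lemma~A.1), then one proof per criterion & Same conditioning, then one bound \eqref{eq:main} for both criteria\\
\addlinespace
Budget of the four base procedures & Two re-indexing identities (Lemma~A.3), separate checks & One bound, see \eqref{eq:basebudget}\\
\bottomrule
\end{tabular}
\caption{Overview of the two proofs.}
\label{tab:overview}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\subsection{Setting and assumptions}\label{sec:setting}

We work in the framework of DMR. We observe $p$-values $p_1,p_2,\dots$ in $[0,1]$, and $\cH_0$ is the set of times at which the null hypothesis is true. For each $t$ we know a function $F_t$ on $[0,1]$, extended by $F_t(u)=F_t(1)$ for $u>1$, such that for all $u\geq 0$,
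\begin{equation}\label{eq:su}
0\leq F_t(u)\leq u,\qquad\text{and}\qquad \P(p_t\leq u)\leq F_t(u)\ \text{ if } t\in\cH_0 .
\end{equation}
Fix $\alpha\in(0,1)$ and $\lambda\in[0,1)$, and put $C_t=\ind{p_t\geq\lambda}$.

A \emph{procedure} $\cA=(\alpha_t,t\geq1)$ is a sequence of nonnegative critical values, with rejection indicators $R_t=\ind{p_t\leq\alpha_t}$. Each $\alpha_t$ is computed from past decisions, that is, from $C_1,\dots,C_{t-1}$ and rejection indicators at times before $t$. We write $\cF_{t-1}$ for the $\sigma$-field that these decisions generate. It is finite, so $\alpha_t$ takes finitely many values and conditioning on it is elementary.

The distributional property that we need is
\begin{equation}\label{eq:H}
\P(p_t\leq u\mid\alpha_t)\leq F_t(u)\quad\text{a.s., for all } u\geq0 \text{ and } t\in\cH_0 .
\end{equation}
Given \eqref{eq:su}, it holds in each of the three situations considered by DMR:
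\begin{itemize}
\item the $\alpha_t$ are deterministic, and the $p$-values are arbitrarily dependent;
\item each null $p_t$ is independent of $\cF_{t-1}$, and hence of $\alpha_t$;
\item each null $p_t$ satisfies $\P(p_t\leq u\mid\cF_{t-1})\leq F_t(u)$ for all $u$ (use the tower property).
\end{itemize}

\subsection{Error rates}

Let $R(T)=\sum_{t\leq T}R_t$ and $V(T)=\sum_{t\leq T,\,t\in\cH_0}R_t$ count the discoveries and the false discoveries up to time $T$. The two criteria are
\[
\FWER(\cA)=\sup_{T\geq1}\P\big(V(T)\geq1\big),\qquad
\mFDR(\cA)=\sup_{T\geq1}\frac{\E\,V(T)}{\E\big(1\vee R(T)\big)} .
\]
For a base procedure $\cA^0=(\alpha^0_t,t\geq1)$, we define $R^0_t$ and $R^0(T)$ in the same way. We say that $\cA$ \emph{dominates} $\cA^0$ if $\alpha_t\geq\alpha^0_t$ for all $t$. In that case $R(T)\geq R^0(T)$.

\subsection{Spending sequences and rewards}

A \emph{spending sequence} is a nonnegative sequence, indexed by $1,2,\dots$, whose sum is at most one.

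\begin{definition}[DMR]\label{def:sur}
Given a base procedure $\cA^0$ and a spending sequence $\gamma'$, the \emph{rewarded procedure} $\cA$ is defined by
\begin{equation}\label{eq:def}
\alpha_t=\alpha^0_t+\sum_{s<t}\gamma'_{t-s}\,C_s\rho_s+\varepsilon_{t-1},\qquad t\geq1,
\end{equation}
where $\varepsilon_0=0$ and, for $s\geq 1$, the super-uniformity reward and the adaptive reward are
\begin{equation}\label{eq:rewards}
\rho_s=\alpha_s-F_s(\alpha_s),\qquad \varepsilon_s=(1-C_s)(\alpha_s-\alpha^0_s).
\end{equation}
\end{definition}

Note that $\alpha_t$ is determined by $\alpha^0_1,\dots,\alpha^0_t$ and $C_1,\dots,C_{t-1}$, so it uses the same past decisions as the base procedure.

\begin{remark}\label{rem:feedback}
If the base rule depends on past rejections, it can be given either its own rejections $R^0_s$ or the rejections $R_s$ of the rewarded procedure. We speak of rewarding \emph{without feedback} and \emph{with feedback}, respectively. Theorem~4.3 of DMR is phrased for the first version, and their Appendix~C.3 uses the second. Section~\ref{sec:control} covers both.
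\end{remark}

\section{Online FWER and mFDR control}\label{sec:control}

\subsection{Warming up: the online Bonferroni procedure}

Take $\lambda=0$ and $\alpha^0_t=\alpha\gamma_t$ for a spending sequence $\gamma$. Then \eqref{eq:def} defines the deterministic values $\alpha_t=\alpha\gamma_t+\sum_{s<t}\gamma'_{t-s}\rho_s$. When we sum over $t\leq T$, each reward $\rho_s\geq0$ receives a total weight of at most one. Hence
\[
\sum_{t\leq T}\alpha_t\leq\alpha+\sum_{t\leq T}\rho_t,\qquad\text{that is,}\qquad\sum_{t\leq T}F_t(\alpha_t)\leq\alpha ,
\]
and the union bound gives FWER control. The general case uses the same sum, with $C_t\rho_t+\varepsilon_t$ in the role of $\rho_t$.

\subsection{Rewarding a general base procedure}

\begin{theorem}\label{th:main}
In the setting of Section~\ref{sec:setting}, let $\cA^0$ be any base procedure, let $\gamma'$ be any spending sequence, and let $\cA$ be the rewarded procedure \eqref{eq:def}. Then $\cA$ dominates $\cA^0$. If $\cA$ satisfies \eqref{eq:H}, then for all $T\geq1$,
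\begin{equation}\label{eq:main}
(1-\lambda)\,\E\,V(T)\leq\E\sum_{t\leq T}C_t\alpha^0_t ,
\end{equation}
and the following holds:
\begin{itemize}
\item[(i)] if $\sum_{t\leq T}C_t\alpha^0_t\leq(1-\lambda)\alpha$ a.s.\ for all $T$, then $\FWER(\cA)\leq\alpha$;
\item[(ii)] if $\sum_{t\leq T}C_t\alpha^0_t\leq(1-\lambda)\alpha\,(1\vee R(T))$ a.s.\ for all $T$, then $\mFDR(\cA)\leq\alpha$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:proofmain}. Theorem~\ref{th:main} contains Theorems~3.3 and~4.3 of DMR. Indeed, these assume that $\alpha^0_T+\sum_{t<T}C_t\alpha^0_t$ is at most $(1-\lambda)\alpha$ and $(1-\lambda)\alpha(1\vee R^0(T))$, respectively. This implies the conditions in (i) and (ii), because $C_T\leq1$ and $R^0(T)\leq R(T)$. They also assert that $\cA^0$ itself controls the error rate. This is the case $\gamma'=0$, in which $\cA=\cA^0$.

\subsection{Rewarded Bonferroni and LORD procedures}

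The four base procedures of DMR have a common form. Let $\gamma$ be a spending sequence, and let $w_s\geq0$ be the wealth granted at time $s$. Then
\begin{equation}\label{eq:base}
\alpha^0_t=(1-\lambda)\sum_{s=0}^{t-1}w_s\,\gamma_{k(s,t)},\qquad k(s,t)=1+\sum_{s<i<t}C_i .
\end{equation}
The adaptive online Bonferroni procedure (AOB) has $w_0=\alpha$ and $w_s=0$ for $s\geq1$. The adaptive LORD procedure (ALORD) has $w_0=W_0\in(0,\alpha)$ and
\[
w_s=r_s\big(\alpha-W_0\ind{r_i=0\text{ for all }1\leq i<s}\big),\qquad s\geq1,
\]
where $r_s=R^0_s$ without feedback and $r_s=R_s$ with feedback. Online Bonferroni (OB) and LORD are the cases $\lambda=0$, and SAFFRON is ALORD with its critical values capped at $\lambda$.

\begin{corollary}\label{cor:four}
Under \eqref{eq:su} and \eqref{eq:H}, and for any spending sequences $\gamma,\gamma'$, the rewarded OB and AOB procedures control the FWER at level $\alpha$, and the rewarded LORD and ALORD procedures control the mFDR at level $\alpha$, with or without feedback. Each of them dominates its base procedure run alone, and rewarded ALORD also dominates SAFFRON.
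\end{corollary}

The proof is in Section~\ref{sec:prooffour}. The rewarded OB critical values are deterministic, so this case needs no assumption on the dependence.

\section{Discussion}

\subsection{Conclusion}

The validity of SUR procedures comes down to one pathwise inequality, \eqref{eq:compare} below. Over the tests with $p_t\geq\lambda$, the attained levels of the rewarded procedure add up to no more than the nominal levels of the base procedure. This follows by summing the definition, and it does not involve the error criterion. This explains why the same reward works for the FWER and for the mFDR.

\subsection{Two by-products}\label{sec:byproducts}

First, the proof of Theorem~\ref{th:main} is unchanged if the weights $\gamma'_{t-s}$ in \eqref{eq:def} are replaced by $\cF_{t-1}$-measurable weights $g_{s,t}\geq0$ with $\sum_{t>s}g_{s,t}\leq1$. Random weights of this kind are also allowed in the ADDIS-Graph \citep{FBB}. For example, one may use the rectangular kernel $g_{s,t}=\ind{t-s\leq h_s}/h_s$, with an integer bandwidth $h_s\geq1$ chosen from the decisions up to time $s$.

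Second, standard proofs of FDR control require the number of rejections to be monotone in the $p$-values. Rewarding can break this, since $u\mapsto u-F_t(u)$ is not monotone for discrete tests. Inequality \eqref{eq:compare} lets us ask for monotonicity of the base procedure only.

\begin{proposition}\label{prop:fdr}
Assume \eqref{eq:su}, and that each null $p_t$ is independent of $(p_s)_{s\neq t}$. Let $\cA$ be obtained by rewarding $\cA^0$ without feedback, and fix $T\geq1$. Suppose that $R^0(T)$ is a coordinatewise nonincreasing function of $(p_1,\dots,p_T)$, and that $\sum_{t\leq T}C_t\alpha^0_t\leq(1-\lambda)\alpha(1\vee R^0(T))$ a.s. Then
\[
\E\left(\frac{V(T)}{1\vee R(T)}\right)\leq\alpha .
\]
The conditions on $\cA^0$ hold for LORD, and for ALORD when $\gamma$ is nonincreasing.
\end{proposition}

The proof, in Section~\ref{sec:prooffdr}, combines \eqref{eq:compare} with a known argument \citep{JM,RYWJ,RZWJ}, which we use in the correlation form given by \citet{Fisher}.

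\subsection{Future directions}

Proposition~\ref{prop:fdr} does not cover rewarding with feedback, because the base values then depend on the rewards and need not be monotone. We leave open whether the feedback versions of rewarded LORD and ALORD control the FDR under independence.

\appendix
\section{Proofs}

\subsection{Proof for a general base procedure}\label{sec:proofmain}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $\alpha_s\geq\alpha^0_s$ for all $s<t$, then $\rho_s,\varepsilon_s\geq0$ for all $s<t$, so $\alpha_t\geq\alpha^0_t$ by \eqref{eq:def}. By induction, $\cA$ dominates $\cA^0$ and all rewards are nonnegative.

Sum \eqref{eq:def} over $t\leq T$. Each $C_s\rho_s$ and each $\varepsilon_s$ gets a total weight of at most one, so
\begin{equation}\label{eq:sum}
\sum_{t\leq T}(\alpha_t-\alpha^0_t)\leq\sum_{t\leq T}(C_t\rho_t+\varepsilon_t).
\end{equation}
By \eqref{eq:rewards}, $(\alpha_t-\alpha^0_t)-(C_t\rho_t+\varepsilon_t)=C_t(\alpha_t-\alpha^0_t-\rho_t)=C_t(F_t(\alpha_t)-\alpha^0_t)$. Hence \eqref{eq:sum} reads
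\begin{equation}\label{eq:compare}
\sum_{t\leq T}C_tF_t(\alpha_t)\leq\sum_{t\leq T}C_t\alpha^0_t .
\end{equation}

For $t\in\cH_0$, \eqref{eq:H} gives $\E(R_t\mid\alpha_t)\leq F_t(\alpha_t)$ and $\E(C_t\mid\alpha_t)\geq1-F_t(\lambda)\geq 1-\lambda$, so
\[
(1-\lambda)\,\E R_t\leq(1-\lambda)\,\E F_t(\alpha_t)\leq\E\big(C_tF_t(\alpha_t)\big).
\]
Summing over the null $t\leq T$ and applying \eqref{eq:compare}, whose terms are nonnegative, gives \eqref{eq:main}. Statement (ii) is immediate from \eqref{eq:main}, and so is (i), since $\P(V(T)\geq1)\leq\E\,V(T)$.
\end{proof}

\subsection{Proof for the Bonferroni and LORD procedures}\label{sec:prooffour}

\begin{proof}[Proof of Corollary~\ref{cor:four}]
For fixed $s$, the index $k(s,t)$ increases after each $t$ with $C_t=1$. These times therefore have distinct indices, and $\sum_{t>s}C_t\gamma_{k(s,t)}\leq1$. By \eqref{eq:base},
\begin{equation}\label{eq:basebudget}
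\sum_{t\leq T}C_t\alpha^0_t\leq(1-\lambda)\sum_{s=0}^{T}w_s .
\end{equation}
The last sum equals $\alpha$ for OB and AOB. For LORD and ALORD it is at most $\alpha(1\vee\sum_{s\leq T}r_s)$, and $r_s\leq R_s$ in both versions. Theorem~\ref{th:main} now gives the error control, as well as $\alpha_t\geq\alpha^0_t$.

It remains to compare with a rule run alone, possibly capped at $\lambda$. The value \eqref{eq:base} is nondecreasing in $r_1,\dots,r_{t-1}$. So if $r_s=1$ at every time $s<t$ at which that rule rejects, then $\alpha^0_t$ is at least its critical value at time $t$. Since $r_t\geq\ind{p_t\leq\alpha^0_t}$, we then have $r_t=1$ if it rejects at time $t$. Domination follows by induction.
\end{proof}

\subsection{Proof for online FDR control}\label{sec:prooffdr}

We use Chebyshev's association inequality: if $Z$ is a real random variable and $f,g$ are bounded and nondecreasing, then $\E(f(Z)g(Z))\geq\E f(Z)\,\E g(Z)$. The inequality is reversed if $f$ is nonincreasing instead.

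\begin{proof}[Proof of Proposition~\ref{prop:fdr}]
Put $G=1/(1\vee R^0(T))$. Fix a null $t\leq T$, and let $\E_t$ denote expectation given $(p_s)_{s\neq t}$. Under this conditioning, $\alpha_t$ is constant and the law of $p_t$ is unchanged. Moreover, $G$ and $C_t$ are nondecreasing in $p_t$, while $R_t$ is nonincreasing. Using Chebyshev's inequality twice, together with \eqref{eq:su}, we get
\[
(1-\lambda)\,\E_t(R_tG)\leq(1-\lambda)F_t(\alpha_t)\,\E_t(G)\leq \E_t\big(C_tF_t(\alpha_t)\,G\big).
\]
Taking expectations, summing over the null $t\leq T$ and applying \eqref{eq:compare} gives
\[
(1-\lambda)\,\E\big(V(T)\,G\big)\leq\E\Big(G\sum_{t\leq T}C_t\alpha^0_t\Big)\leq(1-\lambda)\alpha .
\]
The claimed bound follows, because $1/(1\vee R(T))\leq G$ by domination.

For LORD and ALORD, the budget condition is \eqref{eq:basebudget} with $r_s=R^0_s$. As for monotonicity, lowering the $p$-values can only lower the indices $k(s,t)$, and it leaves them unchanged when $\lambda=0$. So no $\gamma_{k(s,t)}$ decreases if $\lambda=0$ or if $\gamma$ is nonincreasing. Since \eqref{eq:base} is nondecreasing in the past rejections, induction on $t$ shows that no $\alpha^0_t$ and no $R^0_t$ decreases.
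\end{proof}

\end{document}
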